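\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\qed}{\hfill$\square$}

\title{\bf A short proof of the efficiency of kernel ridge regression imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression is a flexible method for imputing missing responses. Wang and Kim (2021) state that, for a Sobolev kernel of order $\ell$, the imputed mean is asymptotically normal and efficient whenever the tuning parameter satisfies $n\lambda\to0$ and $n\lambda^{1/(2\ell)}\to\infty$. We give a short proof based on the Cauchy--Schwarz inequality and a rank-one update, with no concentration inequality or empirical process theory. It covers this whole range of $\lambda$ if their eigenfunction moment condition holds with $k>2\ell$, or if the covariate density is bounded away from zero, or if $\ell=1$. Some such restriction is unavoidable: with only $k\ge2$, as originally assumed, we show that the statement is false for every $\ell\ge3$. Under the original assumptions alone, the same proof works on a shorter range of $\lambda$.
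\end{abstract}

\section{Introduction}

Item nonresponse is often handled by replacing each missing value with a regression prediction. A nonparametric prediction protects against model misspecification, but it converges more slowly than $n^{-1/2}$. Root-$n$ inference for the imputed mean therefore depends on showing that the prediction errors average out.

For nonparametric imputation, \citet{cheng} proved such a result for kernel smoothing. \citet{wk} considered kernel ridge regression (KRR), and their Theorem 1 is the subject of this paper. They base it on an error bound adapted, without proof, from \citet{zdw}; the rest of their argument is in a supplement that we have not seen. The closest earlier result is that of \citet{hmz}, who wrote the KRR estimator as a weighting estimator and proved its efficiency for $\lambda\asymp n^{-1}$ using operator concentration and empirical process bounds. \citet{mou} obtained risk bounds without overlap. \citet{tz} treated linear functionals of KRR under an assumed comparison of the empirical and population norms. \citet{hd} used the weighting form to simplify the theory of sieve imputation.

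For random design regression, the usual tool is such a norm comparison, holding uniformly over the function space. It cannot reach the whole range of \citet{wk}. Even a uniform sample leaves a gap of length of order $\log n/n$, and a bump inside this gap violates the comparison once $\lambda\ll(\log n/n)^{2\ell}$. \citet{ks} showed that the logarithm disappears in numerical integration, where an average gap matters. \citet{mr} avoided concentration in ridge regression by bounding an expected leverage through exchangeability and the Sherman--Morrison formula, at the cost of a factor of order $1+(n\lambda)^{-1}$. \citet{sh} used the same formula to derive approximate recursions for Gaussian process learning curves.

In this paper, we take the weighting form from \citet{hmz} and the rank-one update from the last two papers, and we add two steps. First, we reduce the theorem to showing that one number, the expected leverage of a new observation, tends to zero. The reduction halves the sample as in cross-fitting \citep{dml}, but only inside the proof. Second, we bound this number by a scalar recursion, which produces exactly the condition $n\lambda^{1/(2\ell)}\to\infty$.

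The theorem cannot be proved exactly as printed, because its moment condition is too weak. We prove a corrected version, with the same conclusion and range of $\lambda$, and give a counterexample to the printed one. The counterexample plays no part in the proof of the corrected theorem.

Section 2 defines the estimator. Section 3 states the main result, and Section 4 states the counterexample. Section 5 describes what remains open. All proofs are in the supplementary material at the end.

\section{Basic setup}

Let $(x_i,y_i,\delta_i)$, $i=1,2,\ldots$, be independent copies of $(X,Y,\delta)$, where $y_i$ is observed only when $\delta_i=1$. We estimate $\theta=E(Y)$ from the first $n$ units. Write
\[
m(x)=E(Y\mid x),\qquad \pi(x)=P(\delta=1\mid x),\qquad r(x)=\pi(x)^{-1}-1 .
\]
Let $\PP$ be the distribution of $X$ and $\|\cdot\|_2$ the norm of $L^2(\PP)$.

Let $\cH$ be the Sobolev space of order $\ell$ on $[0,1]$, with the norm used by \citet{wk},
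\[
\|f\|_\cH^2=\sum_{q=0}^{\ell-1}\Big(\int_0^1f^{(q)}\Big)^2+\int_0^1\big(f^{(\ell)}\big)^2 .
\]
Denote its inner product by $\langle\cdot,\cdot\rangle$ and its reproducing kernel by $K$. Put $K_i=K(\cdot,x_i)$, so that $\langle f,K_i\rangle=f(x_i)$. The kernel is bounded and continuous, and $\cH$ is dense in $L^2(\PP)$. The KRR imputation estimator is
\[
\hat\theta_I=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\hat m(x_i)\},
\]
where $\hat m$ minimizes
\begin{equation}\label{krr}
\sum_{i=1}^n\delta_i\{y_i-f(x_i)\}^2+\Lambda\|f\|_\cH^2,\qquad \Lambda=n\lambda,
\end{equation}
over $f\in\cH$. \citet{wk} display $\lambda$ in place of $\Lambda$ in this criterion, but their error bounds and their optimal rate $\lambda\asymp n^{-2\ell/(2\ell+1)}$ refer to the scaling in \eqref{krr}. We follow that scaling. Our counterexample applies to both readings.

Finally, define the positive definite operators
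\[
G_tf=\Lambda f+\sum_{i=1}^t\delta_if(x_i)K_i\qquad(t\ge0),
\]
and write $G=G_n$. The normal equation of \eqref{krr} is $G\hat m=\sum_{i=1}^n\delta_iy_iK_i$.

\section{Main Theory}

We use Mercer's theorem in the following form \citep[Theorems 4.49 and 4.51]{sc}. Let $\mu_1\ge\mu_2\ge\cdots>0$ be the nonzero eigenvalues of $K$ on $L^2(\PP)$, with orthonormal eigenfunctions $\psi_j$. Every $f\in\cH$ has an expansion $f(x)=\sum_jf_j\psi_j(x)$, valid at each point of the support of $\PP$, with $\sum_jf_j^2=\|f\|_2^2$ and $\sum_jf_j^2/\mu_j\le\|f\|_\cH^2$.

The assumptions of \citet{wk} are as follows.
\begin{description}
\item{[A1]} There are $k\ge2$ and $\rho<\infty$ with $\sup_jE\{|\psi_j(X)|^{2k}\}\le\rho^{2k}$.
\item{[A2]} We have $m\in\cH$ and $\Var(Y\mid X)\le\sigma_0^2<\infty$.
\item{[A3]} Given $X$, the variables $Y$ and $\delta$ are independent, and $\pi(X)\ge c>0$.
\end{description}

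The distribution of $X$ enters our proof only through the following interpolation inequality.

\begin{lemma}\label{interp}
Let $s=2\ell$ and suppose that one of the following holds:
\begin{description}
\item{(a)} [A1] holds with some $k>2\ell$;
\item{(b)} $X$ has a density bounded away from zero on $[0,1]$;
\item{(c)} $\ell=1$.
\end{description}
Then there are a constant $C_0$ and functions $\tau_L\ge0$, $L>0$, such that
\begin{equation}\label{I}
|f(x)|\le L^{1/2}\|f\|_2+\tau_L(x)^{1/2}\|f\|_\cH,\qquad E\{\tau_L(X)\}\le C_0L^{1-s},
\end{equation}
for all $f\in\cH$ and all $x$ in the support of $\PP$. Under [A1] with any $k\ge2$, the same is true for every $s$ with $1<s\le k$ and $s<2\ell$.
\end{lemma}

We next consider the expected leverage of a new observation after $t$ units,
\[
U_t=E\langle K_{t+1},G_t^{-1}K_{t+1}\rangle .
\]
It is positive, finite and nonincreasing in $t$.

\begin{lemma}\label{lev}
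Suppose that [A3] and \eqref{I} hold, and let $\beta=1/(s-1)$. There is a constant $C$, depending only on $c$, $C_0$ and $s$, such that
\[
\frac{U_t^{1+\beta}}{1+U_t}\le\frac{C}{t\Lambda^\beta}\qquad(t\ge1).
\]
Since $n\Lambda^\beta=(n^s\lambda)^\beta$, it follows that $U_{\lfloor n/2\rfloor}\to0$ whenever $n\lambda^{1/s}\to\infty$.
\end{lemma}

To connect the leverage with the imputation estimator, let
\[
\eta_i=m(x_i)+\frac{\delta_i}{\pi(x_i)}\{y_i-m(x_i)\},\qquad\bar\eta_n=\frac1n\sum_{i=1}^n\eta_i .
\]
We will show that, under [A2] and [A3] alone,
\begin{equation}\label{bound}
nE(\hat\theta_I-\bar\eta_n)^2\le\big(\sigma_0^2+n\lambda\|m\|_\cH^2\big)
\Big\{\inf_{f\in\cH}\big(\|f-r\|_2^2+\lambda\|f\|_\cH^2\big)+\frac2cU_{\lfloor n/2\rfloor}\Big\}.
\end{equation}
The infimum tends to zero with $\lambda$, because $r$ is bounded and $\cH$ is dense in $L^2(\PP)$. Together with the two lemmas, this gives the main result.

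\begin{theorem}\label{main}
Suppose that [A2], [A3] and one of (a)--(c) hold. If
\begin{equation}\label{range}
n\lambda=O(1),\qquad n\lambda^{1/(2\ell)}\to\infty,
\end{equation}
then $nE(\hat\theta_I-\bar\eta_n)^2\to0$, and $n^{1/2}(\hat\theta_I-\theta)\to N(0,\sigma^2)$ in distribution, where
\[
\sigma^2=\Var(\eta_1)=\Var\{m(X)\}+E\{\Var(Y\mid X)/\pi(X)\}.
\]
Under [A1]--[A3] alone, the same conclusions hold if $n\lambda=O(1)$ and $n\lambda^{1/s}\to\infty$ for some $s$ with $1<s\le k$ and $s<2\ell$.
\end{theorem}

\begin{remark}
Case (a) is Theorem 1 of \citet{wk} with $k>2\ell$ in place of $k\ge2$. Cases (b) and (c) do not use [A1]. In every case, $n\lambda\to0$ is relaxed to $n\lambda=O(1)$, the linearization holds in mean square, and $\pi$ need not be smooth. The original assumptions suffice, for every $\ell$, when $n^{-2}\ll\lambda=O(n^{-1})$.
\end{remark}

\begin{remark}
Case (a) uses the Sobolev structure only through the bound $\mu_j=O(j^{-2\ell})$. It therefore holds for any continuous kernel on a compact metric space that has this eigenvalue decay and whose space $\cH$ is dense in $L^2(\PP)$.
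\end{remark}

\section{Role of the moment condition}

We now show that [A1] with $k=2$ does not suffice on the whole range \eqref{range}. Where the covariate density is small, the fit nearly interpolates the data. Two respondents that happen to be very close then create a steep slope, which is passed on to a neighboring nonrespondent.

\begin{theorem}\label{counter}
Let $\ell\ge3$. Let $X$, $Y$ and $\delta$ be independent, where $X$ has density $2x$ on $[0,1]$, $Y\sim N(0,1)$ and $P(\delta=1)=1/2$. Then [A1]--[A3] hold with $k=2$. However, for $\lambda=n^{-2\ell+1/10}$, the sequence $n^{1/2}(\hat\theta_I-\theta)$ is not bounded in probability.
\end{theorem}

This $\lambda$ satisfies $n\lambda\to0$ and $n\lambda^{1/(2\ell)}\to\infty$, and so does $\Lambda=n\lambda$. Hence the printed statement fails under either scaling of the penalty.

\section{Concluding Remarks}

Inequality \eqref{bound} shows that KRR imputation with $n\lambda=O(1)$ is efficient as soon as the expected leverage of a new observation vanishes. Lemma \ref{lev} verifies this by adding one observation at a time.

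The printed theorem of \citet{wk} is true for $\ell=1$ and false for $\ell\ge3$. We have not settled it completely for $\ell=2$. If [A1] holds only with $k\le4$ and (b) fails, we obtain only the shorter range in the last sentence of Theorem \ref{main}. We also do not claim that $k>2\ell$ is the weakest sufficient moment condition. Finding the exact threshold is a topic for further work.

\appendix
\section*{Supplementary material}

\section{Proof of Lemma \ref{interp}}

For $L$ below any fixed constant we can take $\tau_L(x)=K(x,x)$, so assume that $L$ is large. For an integer $J$, let $q_0=0$ and let $q_i$ be the lower $(i/J)$-quantile of $\PP$, $1\le i\le J$.

\emph{Under [A1].} We first recall why $\mu_j=O(j^{-2\ell})$. The points $i/J$ and $q_i$ cut $[0,1]$ into open intervals of length and probability at most $1/J$. If $f,\ldots,f^{(\ell-1)}$ vanish at all these points, Taylor's formula gives $\|f\|_2^2\le J^{-2\ell}\|f\|_\cH^2$. These are $O(J)$ linear constraints, so the min-max principle gives the claim.

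Put
\[
N_j(x)=\sum_{i\le j}\psi_i(x)^2,\qquad\tau_L(x)=\sum_j\mu_j\psi_j(x)^2\,1\{N_j(x)>L\}.
\]
Split $\sum_jf_j\psi_j(x)$ according to whether $N_j(x)\le L$, and apply the Cauchy--Schwarz inequality to each part. This gives the first inequality in \eqref{I}. H\"older's inequality gives $E(\psi_j^2N_j^{k-1})\le\rho^{2k}j^{k-1}$, and so
\[
E\{\tau_L(X)\}\le\sum_j\mu_j\min\{1,\rho^{2k}(j/L)^{k-1}\}.
\]
If $k>2\ell$, splitting at $j=L$ shows that the sum is $O(L^{1-2\ell})$. If $1<s\le k$ and $s<2\ell$, the minimum is $O\{(j/L)^{s-1}\}$ and the sum is $O(L^{1-s})$.

\emph{Under (b).} The Sobolev inequality on an interval of length $h\le1$ containing $x$ gives $|f(x)|\le C(h^{-1/2}\|f\|_2+h^{\ell-1/2}\|f\|_\cH)$. Take $h=C^2/L$.

\emph{Under (c).} Take $J=\lfloor L\rfloor$. Each $I_i=[q_{i-1},q_i]$ has probability at least $1/J$, so $|f|\le L^{1/2}\|f\|_2$ somewhere on $I_i$. Also, $f$ varies by at most $|I_i|^{1/2}\|f\|_\cH$ on $I_i$. Take $\tau_L(x)=\min\{|I_i|:x\in I_i\}$. Writing $X$ as the quantile transform of a uniform variable gives $E\{\tau_L(X)\}\le\sum_i|I_i|/J\le1/J$. \qed

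\section{Proof of Lemma \ref{lev}}

Let $g=G_t^{-1}K_{t+1}$ and $u=g(x_{t+1})=\langle g,G_tg\rangle$. Then $E(u)=U_t$ and $\Lambda\|g\|_\cH^2\le u$. By the Sherman--Morrison formula,
\[
\langle f,G_t^{-1}f\rangle-\langle f,G_{t+1}^{-1}f\rangle=\frac{\delta_{t+1}\langle f,g\rangle^2}{1+u}.
\]
Take $f=K_{t+2}$ and average. Since $g$ and $u$ do not involve $\delta_{t+1}$, [A3] gives
\[
U_t-U_{t+1}\ge cE\Big(\frac{\|g\|_2^2}{1+u}\Big).
\]
On the other hand, \eqref{I} applied to $g$ at $x_{t+1}$ gives $u\le L^{1/2}\|g\|_2+\{\tau_L(x_{t+1})u/\Lambda\}^{1/2}$. Taking expectations and applying the Cauchy--Schwarz inequality to both terms,
\[
U_t\le\Big\{\frac Lc(1+U_t)(U_t-U_{t+1})\Big\}^{1/2}+\Big(\frac{C_0L^{1-s}U_t}{\Lambda}\Big)^{1/2}.
\]
Choose $L=\{4C_0/(\Lambda U_t)\}^\beta$, which makes the last term $U_t/2$. Then $U_t-U_{t+1}\ge cU_t^2/\{4L(1+U_t)\}$. By convexity of $v\mapsto v^{-\beta}$,
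\[
U_{t+1}^{-\beta}-U_t^{-\beta}\ge\beta U_t^{-\beta-1}(U_t-U_{t+1})\ge\frac{\Lambda^\beta}{C}\,\frac{U_t}{1+U_t},
\qquad C=\frac{4(4C_0)^\beta}{c\beta}.
\]
Summing the first $t$ of these inequalities and using the monotonicity of $U_t$ gives $U_t^{-\beta}\ge C^{-1}t\Lambda^\beta U_t/(1+U_t)$. \qed

\section{Proof of Theorem \ref{main}}

We prove \eqref{bound} in three steps. Unless indicated otherwise, sums run over $i=1,\ldots,n$.

\emph{Step 1: the weights.} Let $e_i=y_i-m(x_i)$ and $w=G^{-1}\sum(1-\delta_i)K_i$. The normal equation gives $G(\hat m-m)=\sum\delta_ie_iK_i-\Lambda m$. Taking the inner product with $w$,
\[
\sum(1-\delta_i)\{\hat m(x_i)-m(x_i)\}=\sum\delta_iw(x_i)e_i-\Lambda\langle w,m\rangle .
\]
Therefore
\[
n(\hat\theta_I-\bar\eta_n)=\sum\delta_i\{w(x_i)-r(x_i)\}e_i-\Lambda\langle w,m\rangle .
\]
Given all the $(x_i,\delta_i)$, the function $w$ is fixed, and the $e_i$ are independent with mean zero and variance at most $\sigma_0^2$. Hence
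\begin{equation}\label{s1}
n^2E(\hat\theta_I-\bar\eta_n)^2\le(\sigma_0^2+\Lambda\|m\|_\cH^2)\,E\{D(w)\},
\end{equation}
where $D(f)=\sum\delta_i\{f(x_i)-r(x_i)\}^2+\Lambda\|f\|_\cH^2$.

\emph{Step 2: completing the square.} The quadratic part of $D(f)$ is $\langle f,Gf\rangle$, and the minimizer of $D$ is $\tilde r=G^{-1}\sum\delta_ir(x_i)K_i$. Moreover,
\[
G(w-\tilde r)=z=\sum\xi_iK_i,\qquad\xi_i=1-\delta_i/\pi(x_i).
\]
Thus $D(w)=D(\tilde r)+\langle z,G^{-1}z\rangle$. For each fixed $f\in\cH$ we have $D(\tilde r)\le D(f)$, so
\begin{equation}\label{s2}
E\{D(w)\}\le n\big(\|f-r\|_2^2+\lambda\|f\|_\cH^2\big)+E\langle z,G^{-1}z\rangle .
\end{equation}

\emph{Step 3: halving the sample.} Split the indices into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and write $z=z_A+z_B$ accordingly. Define $G_B$ like $G$, using only the units in $B$. Then $G^{-1}\preceq G_B^{-1}$, and $G_B$ is independent of the units in $A$. Since $E(\xi_i\mid x_i)=0$ and $E(\xi_i^2\mid x_i)=r(x_i)\le1/c$, the cross terms vanish and
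\[
E\langle z_A,G^{-1}z_A\rangle\le E\langle z_A,G_B^{-1}z_A\rangle
=\sum_{i\in A}E\big(\xi_i^2\langle K_i,G_B^{-1}K_i\rangle\big)\le\frac{|A|}cU_{|B|}.
\]
The same holds with $A$ and $B$ exchanged. Hence
\begin{equation}\label{s3}
E\langle z,G^{-1}z\rangle\le2E\langle z_A,G^{-1}z_A\rangle+2E\langle z_B,G^{-1}z_B\rangle\le\frac{2n}cU_{\lfloor n/2\rfloor}.
\end{equation}

Inequalities \eqref{s1}--\eqref{s3} give \eqref{bound}. Its right side tends to zero by Lemmas \ref{interp} and \ref{lev} and the density of $\cH$. The $\eta_i$ are independent and identically distributed with mean $\theta$ and variance $\sigma^2<\infty$, so the central limit theorem completes the proof. \qed

\section{Proof of Theorem \ref{counter}}

Assumptions [A2] and [A3] are immediate, with $m=0$ and $\theta=0$.

\subsection{Verification of [A1]}

Write $\psi=\psi_j$ and $\nu=1/\mu_j$. All bounds below are uniform in $j$. The eigenvalue equation is $\langle\psi,f\rangle=\nu\int_0^12x\psi f$ for all $f\in\cH$. Thus $\|\psi\|_\cH^2=\nu$, and $c_q=\int_0^1\psi^{(q)}$ satisfies $c_q^2\le\nu$ for $q<\ell$. Integration by parts gives
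\begin{equation}\label{ode}
(-1)^\ell\psi^{(2\ell)}=2\nu x\psi-c_0,
\end{equation}
with $\psi^{(\ell)}=0$ and $|\psi^{(\ell+i)}|=|c_{\ell-i}|$, $1\le i<\ell$, at both endpoints. By this and the Sobolev inequality, all derivatives of order less than $2\ell$ are $O(\nu^{1/2})$ at the endpoints.

Define
\[
Q[f]=\big(f^{(\ell)}\big)^2+2\sum_{i=1}^{\ell-1}(-1)^if^{(\ell-i)}f^{(\ell+i)},\qquad
\cE=2\nu x\psi^2-2c_0\psi+Q[\psi].
\]
The derivative of $Q[f]$ telescopes to $-2(-1)^\ell f'f^{(2\ell)}$, so \eqref{ode} gives $\cE'=2\nu\psi^2$. The endpoint bounds give $\cE(0)=O(\nu)$. They also give $\int_0^1\cE=O(\nu)$, after the $i$th product in $Q[\psi]$ is integrated by parts $i$ times. But
\[
\int_0^1\cE=\cE(0)+2\nu\int_0^1(1-x)\psi^2=\cE(0)+2\nu\int_0^1\psi^2-\nu .
\]
Consequently,
\begin{equation}\label{energy}
\int_0^1\psi^2=O(1),\qquad c_0=O(1),\qquad\max|\cE|=O(\nu).
\end{equation}

Let $M=\max_xx\psi(x)^2$, attained at $x_0$. Since $E\{\psi(X)^4\}\le2M\int_0^1\psi^2$, it suffices to show that $M=O(1)$. Suppose that $M\to\infty$ along a subsequence, and put $h=(2\nu x_0)^{-1/(2\ell)}$. We use the standard inequality
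\begin{equation}\label{gn}
\max_{i<2\ell}\|v^{(i)}\|_\infty\le\epsilon\|v^{(2\ell)}\|_\infty+C_\epsilon\Big(\int v^2\Big)^{1/2},
\end{equation}
valid on any interval of unit length for every $\epsilon>0$.

If $x_0/h$ is bounded along a further subsequence, then $v(t)=\psi(x_0t)$ satisfies $|v^{(2\ell)}|=O(|v|+1)$ on $[0,1]$. By \eqref{gn} and \eqref{energy}, $\psi(x_0)^2=O(1/x_0)$, which contradicts $M\to\infty$.

Hence $x_0/h\to\infty$, and we may assume that $(1-x_0)/h\to T\in[0,\infty]$. The functions $v_j(t)=\psi(x_0+ht)/\psi(x_0)$ satisfy
\[
v_j^2\le(1+ht/x_0)^{-1},\qquad(-1)^\ell v_j^{(2\ell)}=(1+ht/x_0)v_j+o(1).
\]
By \eqref{gn} and the Arzel\`a--Ascoli theorem, a subsequence converges locally, with its derivatives of order less than $2\ell$, to a solution of $(-1)^\ell v^{(2\ell)}=v$ on $\{t\in\mathbb{R}:t\le T\}$. This solution has $|v|\le1$ and $v(0)=1$. Dividing $\cE$ by $2\nu M$ and using \eqref{energy} gives $v^2+Q[v]=0$.

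Because $v$ is bounded as $t\to-\infty$, it equals $a\cos(t+\varphi)$ plus a combination of the $\ell-1$ exponentials $e^{\omega t}$ with $\omega^{2\ell}=(-1)^\ell$ and $\mathrm{Re}\,\omega>0$. As $t\to-\infty$, $v^2+Q[v]\to\ell a^2$, so $a=0$. If $T=\infty$, boundedness now forces $v=0$. If $T<\infty$, the derivatives of $v_j$ of orders $\ell,\ldots,2\ell-1$ at the right endpoint are $O\{h^\ell\nu^{1/2}/|\psi(x_0)|\}=O(M^{-1/2})$. These derivatives of $v$ therefore vanish at $T$, and the resulting Vandermonde system again forces $v=0$. This contradicts $v(0)=1$, so [A1] holds with $k=2$.

\subsection{A weight of order larger than $n^{1/2}$}

With $w$ as in Step 1, $n\hat\theta_I=\sum\delta_i\{1+w(x_i)\}y_i$. Given all the $(x_i,\delta_i)$, this is centered normal with variance $\sum\delta_i\{1+w(x_i)\}^2$. Put $N=\lfloor n^{0.52}\rfloor$. It suffices to show that, with probability bounded away from zero, some respondent has $|w(x_i)|\ge c_1N$ for a fixed $c_1>0$.

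Place $N$ disjoint cells of length $d=n^{-0.76}$ in $[n^{-0.24},2n^{-0.24}]$. Each has probability between $2/n$ and $4/n$. Call a cell \emph{special} if it contains exactly one nonrespondent and exactly two respondents, and the respondents lie in its middle third at a distance between $d/N$ and $2d/N$. A given cell is special with probability of exact order $1/N$. Two given cells are both special with probability $O(N^{-2})$. By the second moment method, a special cell exists with probability bounded away from zero. Let $I$ be the leftmost one, with respondents at $a<b$ and nonrespondent at $x_*$.

Let $g=G^{-1}K(\cdot,a)$, so that $w(a)=\sum(1-\delta_i)g(x_i)$. The function $g$ minimizes \eqref{krr} for responses equal to one at $a$ and zero elsewhere. Let $\chi$ be a fixed smooth bump, rescaled to be supported in $I$ and equal to one on its middle third. Then $\phi(x)=\chi(x)(x-b)/(a-b)$ fits these responses exactly, so
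\[
\{g(a)-1\}^2+g(b)^2\le\Lambda\|\phi\|_\cH^2=O(\Lambda N^2d^{1-2\ell})=O(n^{1.38-0.48\ell}).
\]
This tends to zero because $\ell\ge3$. Thus $g(a)-g(b)\ge1/2$ for large $n$.

Since $g$ is a combination of the $K_i$ of the respondents, it has $2\ell-2$ continuous derivatives, and $g^{(2\ell)}$ equals a single constant away from the respondents. Rescale $I$ to unit length and fix any real $\alpha$. Let $R$ be the maximum of $|g-\alpha|$ on the two pieces of $I\setminus(a,b)$, each of which has length at least $1/3$. By Markov's inequality for polynomials, all derivatives of $g-\alpha$ on these pieces are $O(R)$. On $[a,b]$, the quadratic $g^{(2\ell-2)}$ has end values and second derivative $O(R)$, so it is $O(R)$. Integrating from $a$ gives $g'=O(R)$ on $[a,b]$. Hence
\[
1/2\le g(a)-g(b)=O(R/N).
\]
By Markov's inequality again, $|g-\alpha|\ge R/2\ge c_1N$ on a fixed fraction of $I$. The constants do not depend on $\alpha$.

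Finally, condition on all the $(x_i,\delta_i)$ except the position of $x_*$ within $I$. Neither $g$ nor the choice of $I$ depends on this position, and its conditional density varies by a factor of at most two on $I$. We have $w(a)=g(x_*)-\alpha$ with $\alpha$ fixed by the conditioning. Therefore $|w(a)|\ge c_1N$ with conditional probability bounded away from zero. \qed

\end{document}
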